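# The Exact Trade-off between Model Rank and Deviation from Importance Weighting in the Worst-Case Bias of Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a low-rank model fitted with weights other than the importance weights has an additional bias. Gogolashvili (2022) asked for the precise trade-off between the capacity of the model and this deviation. We determine it for the population bias of weighted ridge regression over a source ball, in the worst case over kernels with given eigenvalues. Suppose that the ratio of the weights to the importance weights varies by a factor of at most $D$. For every $m$ and $D$, the bias of the best model with $m$ features equals the value of an extremal problem for $(m+1)\times(m+1)$ matrices. We also estimate this value in closed form, within a factor 2 in rank and 10 in bias.

For polynomial eigenvalue decay, the deviation multiplies the required rank asymptotically by at most Euler's number $e$, and no smaller constant works for all $D$. For two-level spectra the factor can be of order $\log D$. If the features must lie in a subspace of the kernel space fixed before the shift, the factor for polynomial decay becomes a power of $D$. Finally, for bounded weights and a well-specified model, unweighted ridge regression attains the finite-sample rate of importance weighting with a number of features proportional to the usual bound on the test effective dimension. These features depend on the test distribution, and we prove only that they exist.

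## 1 Introduction

A regression model is often trained on one input distribution and used on another, while the law of the output given the input stays the same. The standard remedy for this covariate shift is importance weighting (IW). Large weights inflate the variance [Cortes et al., 2010], so in practice the weights are flattened, clipped or dropped.

The harm done by such a deviation depends on the model. A misspecified parametric model needs the correct weights [Shimodaira, 2000]. Well-specified kernel ridge regression (KRR) does not need them when they are bounded [Ma et al., 2023]. Gogolashvili [2022] studied weighted KRR (W-KRR) with general weights and traced the difference to a bias term, the distance between two projections of the regression function; see also Gogolashvili et al. [2023]. That paper closes by observing that scalable kernel methods have low rank, so that the bias returns. It leaves open the precise trade-off between capacity and deviation from IW.

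The available results suggest a polynomial price. Let $W$ bound the importance weights, and let $r$ and $s$ be the source and capacity exponents. Della Vecchia et al. [2025] show that the Nyström method with IW has squared error of order $(W/n)^{2r/(2r+s)}$ with about $(n/W)^{s/(2r+s)}\log n$ centers. Their unweighted guarantee is $Wn^{-2r/(2r+s)}$ with about $n^{s/(2r+s)}\log n$ centers. Myleiko et al. [2026] analyze Nyström subsampling in the misspecified case. Amortila et al. [2024] show that unweighted least squares on a given class can amplify the squared approximation error by the density ratio. These results concern a given class or sampling scheme, and do not say what the best model of rank $m$ can achieve.

Our main contribution is an exact formula for the worst-case population bias of that model, for every rank $m$, every deviation $D$ and every spectrum (Theorem 3). We evaluate it in closed form up to universal constants in rank and bias (Theorem 4). The consequences and companion results are as follows.

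- For eigenvalues $cj^{-1/s}$, the rank needed for a small bias grows asymptotically by a factor of at most $e$, and the factor tends to $e$ as $D\to\infty$. For $r\ge s$ and moderate $D$ we find it exactly (Corollary 5).
- With $\ell$ eigenvalues far above a long flat floor, order $\ell\log D$ features are needed to bring the bias to the level of the floor (Corollary 6).
- A subspace of the kernel space chosen before the shift pays a factor of order $D^{s/(2r)}$ for polynomial decay, whatever penalty is chosen afterwards (Theorem 7).
- For bounded weights and $1/2\le r\le1$, unweighted ridge regression on $O((n/W)^{s/(2r+s)})$ suitable features attains the IW rate (Theorem 8).

The upper bound comes from a nonlinear semidefinite complementarity problem, solved by the fixed-point argument of Hartman and Stampacchia [1966]. Linear problems of this kind were studied by Gowda and Song [2000] and linked to rank minimization by Mesbahi and Papavassilopoulos [1997]. Bounding the size of a solution through the equation that holds on its support is an idea from obstacle problems. The evaluation of the formula uses Horn's [1954] theorem on singular values. It also uses the Kantorovich inequality and the pairing of extreme indices, both classical in least squares with incorrect weights [Bloomfield and Watson, 1975]. Related products of leading widths or eigenvalues occur in greedy approximation [DeVore et al., 2013] and online row sampling [Cohen et al., 2016].

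Section 2 sets up the problem and Section 3 gives the trade-off. Section 4 treats features fixed in advance, and Section 5 treats finite samples. All proofs are in Section 7.

## 2 The learning problem with limited capacity

The training and test distributions on $X\times\mathbb R$ share the conditional law $\rho(y|x)$, and hence the regression function $f_\rho$. Their input marginals $\rho_X^{tr}$ and $\rho_X^{te}$ are mutually absolutely continuous, and $w=d\rho^{te}_X/d\rho^{tr}_X$ is the importance weight. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from the training distribution.

### 2.1 Notations and auxiliary operators

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $\|\cdot\|_{te}$ for the norm of $L^2(\rho_X^{te})$. Let $L$ be the integral operator of $K$ on this space, and let $T=\int K_x\otimes K_x\,d\rho^{te}_X$ be the covariance operator on $\mathcal H$. Their nonzero eigenvalues are $\mu_1\ge\mu_2\ge\dots>0$, with $\sum_j\mu_j\le1$. For $r,R>0$, the source ball and its semi-axes are

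$$\mathcal F=\{L^rg:\|g\|_{te}\le R\},\qquad \sigma_j=R\mu_j^r .$$

We write $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\dots$ for singular values and $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$.

### 2.2 Weighted risk minimization with $m$ features

A model of rank at most $m$ is a list of features $\varphi_1,\dots,\varphi_m\in L^2(\rho^{te}_X)$. We identify it with the map $\Phi\theta=\sum_j\theta_j\varphi_j$. Given weights $v(x)\ge0$, W-KRR with the kernel $\sum_j\varphi_j(x)\varphi_j(x')$ returns $f_{\mathbf z,\Phi}=\Phi\hat\theta$, where

$$\hat\theta=\arg\min_{\theta\in\mathbb R^m}\ \frac1n\sum_{i=1}^nv(x_i)\big(\Phi\theta(x_i)-y_i\big)^2+|\theta|^2. \tag{1}$$

Any regularization parameter or positive definite quadratic penalty can be absorbed into the features. Thus (1) includes Nyström regression, random features and spectral truncation.

**Definition 1.** Let $\psi=v/w$. The *deviation* of $v$ from importance weighting is $D(v)=\operatorname{ess\,sup}\psi/\operatorname{ess\,inf}\psi$.

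The deviation equals 1 exactly when $v$ is proportional to $w$. Suppose it is finite, and let $\Psi$ be multiplication by $\psi$. For a regression function $f$, replacing the sum in (1) by its expectation gives $f_\Phi=\Phi(\Phi^*\Psi\Phi+I)^{-1}\Phi^*\Psi f$. Equivalently,

$$\Psi^{1/2}(f-f_\Phi)=(I+\Theta)^{-1}\Psi^{1/2}f,\qquad \Theta=\Psi^{1/2}\Phi\Phi^*\Psi^{1/2}. \tag{2}$$

**Definition 2.** Let $\operatorname{Bias}(\Phi)=\sup_{f\in\mathcal F}\|f-f_\Phi\|_{te}$. For fixed $(\mu_j)$, $r$ and $R$, set

$$\Gamma_m(D)=\sup\ \inf_{\Phi}\ \operatorname{Bias}(\Phi).$$

The infimum is over models of rank at most $m$. The supremum is over all $(X,K,\rho_X^{te},\rho_X^{tr},v)$ with eigenvalues $(\mu_j)$ and $D(v)\le D$.

As $t\to\infty$, the function $f_{t\Phi}$ tends to the weighted projection of $f$ onto the span of the features. This is the projection in the bias term of Gogolashvili [2022, Theorem 6]. Our lower bounds therefore also apply to its distance from $f$.

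## 3 The Trade-off between Capacity and Deviation

Let $\mathcal G_d(D)$ be the set of real $d\times d$ matrices

$$G=B^{-1}\Lambda B,\qquad \Lambda=\Lambda^*\succeq I,\qquad \operatorname{cond}(B)\le\sqrt D .$$

These are the matrices with real eigenvalues at least 1 and an eigenbasis of condition number at most $\sqrt D$.

**Theorem 3 (Exact trade-off).** For every $m\ge0$ and $1\le D<\infty$,

$$\Gamma_m(D)=\sup_{G\in\mathcal G_{m+1}(D)}\ \min_{1\le j\le m+1}\frac{\sigma_j}{\mathrm{sv}_j(G)}. \tag{3}$$

The upper bound needs only features in $\mathcal H$. The lower bound holds already for $v\equiv1$.

Three points help in reading the theorem.

First, only the leading $m+1$ eigenvalues enter, although the weights can couple all the eigenfunctions.

Second, the lower bound persists for the estimator (1) as $n\to\infty$, conditionally on the training inputs, even if the features depend on those inputs. This is shown in Section 7.1.

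Third, the theorem concerns ridge regression with the given weights, and it lets the features depend on both marginals. It does not restrict a learner who changes the weights, or who fits a full-rank model and compresses it afterwards.

### 3.1 A closed form

Define

$$\kappa=\frac{D+1}{2\sqrt D},\qquad \Delta_m(D)=\min_{0\le k\le m}\Big(D^{k/2}\prod_{j=k+1}^{m+1}\sigma_j\Big)^{1/(m+1-k)} .$$

**Theorem 4.** For every $m\ge0$ and $1\le D<\infty$:

(a) $\tfrac1{10}\Delta_{2m}(D)\le\Gamma_m(D)\le\Delta_m(D)$.

(b) $\sigma_{m+1}\le\Gamma_m(D)\le\kappa\,\sigma_{m+1}$.

(c) $\Gamma_m(D)$ increases to $(\sigma_1\cdots\sigma_{m+1})^{1/(m+1)}$ as $D\to\infty$.

For $D>1$, the inequality $\Delta_m(D)\le\varepsilon$ is equivalent to

$$\sum_{j=1}^{m+1}\min\Big\{\log\frac{\sigma_j}{\varepsilon},\ \frac12\log D\Big\}\le0 .$$

With correct weights, it suffices to keep the directions with $\sigma_j>\varepsilon$. With incorrect weights, each such direction contributes a positive term, capped at $\frac12\log D$. The rank must then grow until the negative terms cancel them.

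### 3.2 Polynomial and two-level spectra

Let $m_D(\varepsilon)=\min\{m:\Gamma_m(D)\le\varepsilon\}$, so that $m_1(\varepsilon)$ is the rank needed with IW.

**Corollary 5 (Polynomial decay).** Let $\mu_j=cj^{-1/s}$ with $0<s<1$.

(a) For every $D$, $\ \limsup_{\varepsilon\to0}m_D(\varepsilon)/m_1(\varepsilon)\le\min\{\kappa^{s/r},e\}$.

(b) If $r\ge s$ and $\kappa^{s/r}\le\sqrt2$, then $m_D(\varepsilon)/m_1(\varepsilon)\to\kappa^{s/r}$ as $\varepsilon\to0$.

(c) $\lim_{D\to\infty}\liminf_{\varepsilon\to0}m_D(\varepsilon)/m_1(\varepsilon)=e$.

For example, if $r/s=2$ and $D=9$, the rank must grow by the factor $\sqrt{5/3}\approx1.29$. The limiting factor $e$ depends on neither $r$ nor $s$. For general spectra there is no such constant.

**Corollary 6 (Two levels).** Let $m+1=\ell(q+1)$ with integers $\ell,q\ge1$. Suppose that $\sigma_j=\alpha$ for $j\le\ell$ and $\sigma_j=\beta$ for $\ell<j\le m+1$. Then

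$$\frac{t\beta}{10}\le\Gamma_m(D)\le t\beta,\qquad t=\min\big\{D^{1/(2q)},(\alpha/\beta)^{1/(q+1)}\big\}.$$

When $\alpha/\beta\ge D$, the bias is of order $\beta D^{1/(2q)}$. IW reaches the level $\beta$ with $\ell$ features, whereas a large deviation $D$ requires order $\ell\log D$ features to come within a constant factor of it.

## 4 Effect of Fixing the Features in Advance

Suppose now that a subspace $V\subset\mathcal H$ is chosen from $K$ and $\rho_X^{te}$ alone. The penalty on $V$ may still be tuned to the shift. The corresponding quantity is

$$\Gamma_m^{\rm fix}(D)=\sup_{X,K,\rho_X^{te}}\ \inf_{\substack{V\subset\mathcal H\\ \dim V\le m}}\ \sup_{\substack{\rho_X^{tr},\,v\\ D(v)\le D}}\ \inf_{\operatorname{ran}\Phi\subset V}\operatorname{Bias}(\Phi),$$

again with the eigenvalues fixed.

**Theorem 7 (Fixed features).** For every $m\ge0$ and $1\le D<\infty$,

$$\tfrac1{20}\min\{\sigma_1,\sqrt D\,\sigma_{m+2}\}\le\Gamma_m^{\rm fix}(D)\le\min\{\sigma_1,\sqrt D\,\sigma_{m+1}\}.$$

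This is the amplification effect of Amortila et al. [2024], here for every subspace of $\mathcal H$ and every quadratic penalty. For polynomial decay it multiplies the required rank by a factor of order $D^{s/(2r)}$. By Corollary 5, adapting the features to the shift reduces this factor to at most $e$.

## 5 Learning Guarantees for Low-Rank W-KRR

Adapted features do not worsen the usual variance bound. We use the following assumptions.

**Assumption 1.** $|y|\le M$, and $f_\rho\in\mathcal F$ with $1/2\le r\le1$.

**Assumption 2.** For some $s\in(0,1]$ and $E_s\ge1$, the effective dimension satisfies $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]\le E_s^2\lambda^{-s}$ for all $\lambda\in(0,1]$.

**Assumption 3.** $w\le v\le W$.

A constant factor in $v$ can be absorbed into the features. So when $w\le W$, Assumption 3 covers uniform weights ($v\equiv W$), flattened weights, clipped weights and IW itself.

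**Theorem 8.** Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Put

$$\lambda=\Big(\frac{32E_s^2W\log(2/\delta)}n\Big)^{\frac1{2r+s}},\qquad m=\lfloor6E_s^2\lambda^{-s}\rfloor,$$

and suppose that $\lambda\le1$. With probability at least $1-\delta$ over the inputs $\mathbf x=(x_1,\dots,x_n)$, there are $m$ features in $\mathcal H$ such that

$$\mathbb E\big[\|f_{\mathbf z,\Phi}-f_\rho\|_{te}^2\,\big|\,\mathbf x\big]^{1/2}\le(3R+M)\lambda^r .$$

The features depend on $\mathbf x$, the values $v(x_i)$, the kernel, $T$, $r$, $\lambda$ and $m$. They do not depend on the labels or on $f_\rho$.

Unweighted ridge regression thus attains the rate that Della Vecchia et al. [2025] obtain with exact weights, including its dependence on $W$, and without the logarithm in the rank. Their method is computationally efficient, whereas Theorem 8 is an existence statement that uses the test covariance.

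## 6 Conclusion

Formula (3) gives the worst-case bias of low-rank W-KRR as a function of the rank and of the deviation from IW. For polynomial spectra, the capacity needed to absorb a deviation depends mainly on when the features are chosen. A subspace of $\mathcal H$ fixed in advance pays a power of $D$, while adapted features pay at most a factor $e$.

Three questions remain open. We do not know the exact factor in Corollary 5 outside the range of part (b). We have no efficient algorithm for the optimal features. Finally, our extremal kernels are built for the purpose, and a particular kernel may allow a better trade-off.

## 7 Proofs

Denote the right side of (3) by $\gamma_m(D)$. We allow $D=\infty$, with $\mathcal G_d(\infty)=\bigcup_{D<\infty}\mathcal G_d(D)$. Every $G$ in these sets has $\prod_j\mathrm{sv}_j(G)=\det\Lambda\ge1$. Hence

$$\gamma_m(D)\le\gamma_m(\infty)\le(\sigma_1\cdots\sigma_{m+1})^{1/(m+1)}. \tag{4}$$

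The upper bounds in Theorems 3 and 8 rest on two propositions.

**Proposition 9.** Let $A\succ0$ and $S\succeq0$ be real symmetric matrices of the same size. There is $Z\succeq0$ such that $G=I+ZA$ satisfies $g^*Sg\le|Gg|^2$ for all $g$, with equality for all $g\in\operatorname{ran}Z$.

*Proof.* On symmetric matrices with the Frobenius inner product, consider the continuous map

$$F(Z)=(I+ZA)^*(I+ZA)-S=I+AZ+ZA+AZ^2A-S .$$

Let $a>0$ be the least eigenvalue of $A$. For $Z\succeq0$, both $\operatorname{Tr}Z$ and $\operatorname{Tr}(Z\cdot AZ^2A)$ are nonnegative, so

$$\langle F(Z),Z\rangle\ge2a\|Z\|_F^2-\|S\|_F\|Z\|_F. \tag{5}$$

Fix $b>\|S\|_F/(2a)$, and let $\mathcal C=\{Z\succeq0:\|Z\|_F\le b\}$. By Brouwer's theorem, the map $Z\mapsto\operatorname{Proj}_{\mathcal C}(Z-F(Z))$ has a fixed point $Z\in\mathcal C$. It satisfies

$$\langle F(Z),Z'-Z\rangle\ge0\quad\text{for all }Z'\in\mathcal C .$$

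Taking $Z'=0$ gives $\langle F(Z),Z\rangle\le0$, and then (5) gives $\|Z\|_F<b$. We may therefore take $Z'=Z+\tau gg^*$ for any $g$ and small $\tau>0$, which shows that $F(Z)\succeq0$. The positive semidefinite matrices $F(Z)$ and $Z$ have nonpositive inner product, so $F(Z)Z=0$. ∎

**Proposition 10.** Let $\mathcal X,\mathcal Y$ be bounded operators on a real Hilbert space, with $\mathcal Y$ compact and $\mathrm{sv}_j(\mathcal X\mathcal Y)\le\sigma_j$ for $j\le m+1$. Let $D\in[1,\infty]$. If $D<\infty$, assume that $cI\preceq\mathcal X^*\mathcal X\preceq cDI$ for some $c>0$. Then for every $\varepsilon>\gamma_m(D)$ there is $\Theta\succeq0$ of rank at most $m$ with

$$\|\mathcal X(I+\Theta)^{-1}\mathcal Y\|\le\varepsilon .$$

Given an orthonormal basis $(\phi_i)$ of $(\ker\mathcal Y)^\perp$, the range of $\Theta$ can be taken in the span of finitely many $\mathcal Y\phi_i$.

*Proof.* Fix $\varepsilon'\in(\gamma_m(D),\varepsilon)$ and a small $\eta>0$.

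*Reduction to finite dimension.* Let $P$ be the orthogonal projection onto $U=\operatorname{span}(\mathcal Y\phi_1,\dots,\mathcal Y\phi_N)$. By compactness, we can choose $N$ with $\|(I-P)\mathcal Y\|\le\eta$. On $U$, put $A=P\mathcal X^*\mathcal X|_U+\eta^2I$. Then $A\succ0$, $\operatorname{cond}(A)\le D$, and

$$\|\mathcal Xu\|\le\|A^{1/2}u\|\le\|\mathcal Xu\|+\eta\|u\|\qquad(u\in U).$$

Let $C=A^{1/2}P\mathcal Y$ and $\eta'=\eta(\|\mathcal X\|+\|\mathcal Y\|)$. We have $\|Cg\|\le\|\mathcal X\mathcal Yg\|+\eta'\|g\|$ for all $g$. The min-max principle gives

$$\mathrm{sv}_j(C)\le(1+\eta'/\sigma_{m+1})\,\sigma_j\qquad(j\le m+1). \tag{6}$$

Apply Proposition 9 on $U$ with $S=CC^*/\varepsilon'^2$. Set $\Theta=A^{1/2}ZA^{1/2}$, extended by zero on $U^\perp$. On $U$ we then have $G=A^{-1/2}(I+\Theta)A^{1/2}$.

*The error.* Proposition 9 gives $\|C^*G^{-1}\|\le\varepsilon'$. The adjoint of $C^*G^{-1}$ is $A^{1/2}(I+\Theta)^{-1}P\mathcal Y$. Therefore

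$$\|\mathcal X(I+\Theta)^{-1}\mathcal Y\|\le\varepsilon'+\eta\|\mathcal X\|,$$

which is at most $\varepsilon$ for small $\eta$.

*The rank.* Suppose that $\operatorname{rank}\Theta\ge m+1$. Let $U_1$ be spanned by $m+1$ orthonormal eigenvectors of $\Theta$ with positive eigenvalues, and let $U_0=A^{-1/2}U_1\subset\operatorname{ran}Z$. The space $U_0$ is invariant under $G$. The restriction $G_0$ of $G$ to it equals $B^{-1}\Lambda B$, where

$$B=A^{1/2}|_{U_0}:U_0\to U_1,\qquad\Lambda=(I+\Theta)|_{U_1}.$$

In orthonormal bases, this shows that $G_0\in\mathcal G_{m+1}(D)$. The equality case of Proposition 9 gives $\varepsilon'\|G_0g\|=\|C^*g\|$ on $U_0$, so $\varepsilon'\,\mathrm{sv}_j(G_0)\le\mathrm{sv}_j(C)$. By (6),

$$\gamma_m(D)\ge\frac{\varepsilon'}{1+\eta'/\sigma_{m+1}} .$$

For small $\eta$ this contradicts the choice of $\varepsilon'$. ∎

### 7.1 Appendix: the exact trade-off (Theorem 3)

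**Upper bound.** By (2), $\operatorname{Bias}(\Phi)=\|\mathcal X(I+\Theta)^{-1}\mathcal Y\|$ with $\mathcal X=\Psi^{-1/2}$ and $\mathcal Y=R\Psi^{1/2}L^r$. Here $\mathcal X\mathcal Y=RL^r$. Apply Proposition 10 with the eigenfunctions of $L$ as the basis. Then factor $\Psi^{-1/2}\Theta\Psi^{-1/2}=\Phi\Phi^*$ with $m$ features. These are finite combinations of eigenfunctions, so they lie in $\mathcal H$. Hence $\Gamma_m(D)\le\gamma_m(D)$.

**Lower bound.** Let $d=m+1$, take $G=B^{-1}\Lambda B\in\mathcal G_d(D)$, and put $\varepsilon=\min_j\sigma_j/\mathrm{sv}_j(G)$. Orthogonal conjugation does not change singular values. Using the singular value decomposition of $B$, we may thus assume that $B$ is diagonal and positive.

Write $G=O\operatorname{diag}(\mathrm{sv}_j(G))O'$ with $O,O'$ orthogonal, and define on $\ell^2$

$$\mathbf L=O\operatorname{diag}(\mu_1,\dots,\mu_d)O^*\ \oplus\ \operatorname{diag}(\mu_{d+1},\mu_{d+2},\dots).$$

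Take $X=\mathbb N$, $\rho_X^{te}(\{i\})=p_i=\mathbf L_{ii}/\operatorname{Tr}\mathbf L$, and $K(i,j)=\mathbf L_{ij}/\sqrt{p_ip_j}$. Then $K(i,i)=\sum_j\mu_j\le1$. The isometry $f\mapsto(\sqrt{p_i}f(i))_i$ turns $L$ into $\mathbf L$, and we work in these coordinates. Since $\varepsilon\,\mathrm{sv}_j(G)\le\sigma_j$, the vector $\varepsilon Gg$, padded with zeros, lies in $\mathcal F$ whenever $|g|\le1$.

Let $\psi(i)=B_{ii}^2$ for $i\le d$ and $\psi(i)=B_{11}^2$ for $i>d$. Rescale $B$ so that $\rho_X^{tr}=\psi\rho_X^{te}$ is a probability measure, and take $v\equiv1$. Then $v/w=\psi$ and $D(v)\le D$.

Take any model of rank at most $m$, and let $Q$ be the upper left $d\times d$ block of $(I+\Theta)^{-1}$ in (2). We have $0\prec Q\preceq I$. Since $\operatorname{rank}\Theta<d$, some nonzero vector supported on the first $d$ coordinates lies in $\ker\Theta$. Hence $\|Q\|=1$.

For $f=\varepsilon Gg$, the first $d$ coordinates of $f-f_\Phi$ are

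$$\varepsilon B^{-1}QB\,Gg=\varepsilon B^{-1}Q\Lambda Bg .$$

The matrix $B^{-1}Q\Lambda B$ is similar to $Q^{1/2}\Lambda Q^{1/2}\succeq Q$. Its spectral radius is therefore at least 1, and so is its norm. Thus $\operatorname{Bias}(\Phi)\ge\varepsilon$. Taking the supremum over $G$ completes the proof. ∎

**The estimator in this example.** The conditional mean of $f_{\mathbf z,\Phi}$ given $\mathbf x$ satisfies (2) with $\psi(i)$ replaced by $\#\{l:x_l=i\}/(np_i)$. This replaces $B^{-1}QB$ above by $\hat B^{-1}Q\hat B$, where $\hat B\to B$ almost surely and $Q$ has the same two properties. The resulting error tends to zero uniformly over $\|Q\|\le1$. By Jensen's inequality, almost surely,

$$\liminf_{n\to\infty}\ \inf_\Phi\ \sup_{f_\rho\in\mathcal F}\ \mathbb E\big[\|f_{\mathbf z,\Phi}-f_\rho\|^2_{te}\,\big|\,\mathbf x\big]\ge\varepsilon^2 .$$

### 7.2 Appendix: evaluation of the formula (Theorem 4, Corollaries 5 and 6)

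For fixed $D$, the classes $\mathcal G_d(D)$ are closed under direct sums, because each $B$ can be scaled to have least singular value 1. To prove $\Gamma_m(D)\ge\varepsilon$, it suffices to find $G\in\mathcal G_{m+1}(D)$ whose singular values, in some order, are bounded by $\sigma_1/\varepsilon,\dots,\sigma_{m+1}/\varepsilon$. Sorting preserves these bounds. We use three kinds of blocks.

**Lemma 11.**

(i) For $t\ge10$ and an integer $q\ge0$, there is $G\in\mathcal G_{q+1}(t^{2q})$ with $\mathrm{sv}_1(G)\le10t^q$ and $\mathrm{sv}_j(G)\le10/t$ for $j\ge2$.

(ii) For $u\in(0,1]$, there is $G\in\mathcal G_2(D)$ whose inverse has singular values $u$ and $(\kappa+u)/(1+\kappa u)$.

(iii) Any $d$ positive numbers with product 1 can be approximated arbitrarily well by the singular values of a matrix in $\mathcal G_d(\infty)$.

*Proof.* (i) For $0\le i,j\le q$, let $\Lambda_{ij}=3\cdot2^{-|i-j|}$, a multiple of the Kac–Murdock–Szegő matrix. Its Toeplitz symbol is $9/(5-4\cos\omega)$, so $I\preceq\Lambda\preceq9I$. Take $B=\operatorname{diag}(1,t,\dots,t^q)$. Then $\|G\|\le9t^q$.

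The entries $G_{ij}=3\cdot2^{-|i-j|}t^{j-i}$ agree for $j\ge i$ with those of the rank-one matrix $3(t/2)^{j-i}$. On the $l$-th subdiagonal the two matrices differ by at most $3(2/t)^l$. Hence $\mathrm{sv}_2(G)\le3\sum_{l\ge1}(2/t)^l=6/(t-2)\le10/t$.

(ii) Let $B=\operatorname{diag}(1,\sqrt D)$, let $P$ be the orthogonal projection onto the span of $(1,1)$, and let $\Pi=B^{-1}PB$. Then $\operatorname{Tr}\Pi=1$ and $\|\Pi\|_F=\kappa$. For $p\in(0,1]$, the matrix $pI+(1-p)\Pi$ is the inverse of an element of $\mathcal G_2(D)$. It has determinant $p$ and squared Frobenius norm $2p+\kappa^2(1-p)^2$.

Its singular values $u\le u'$ therefore satisfy $uu'=p$ and $u'-u=\kappa(1-uu')$. This gives $u'=(\kappa+u)/(1+\kappa u)$. By continuity, $u$ takes every value in $(0,1]$.

(iii) There is a real upper triangular matrix with unit diagonal and any prescribed positive singular values of product 1 [Horn, 1954; Jiang et al., 2005]. Perturb its diagonal entries to distinct numbers slightly above 1. The result is diagonalizable over $\mathbb R$ with eigenvalues above 1, so it lies in $\mathcal G_d(\infty)$. ∎

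**Proof of Theorem 4.** Put $d=m+1$. Part (c) follows from (4) and Lemma 11(iii), applied to the numbers $\sigma_j/(\sigma_1\cdots\sigma_d)^{1/d}$.

*Part (b).* The choice $G=I$ gives the lower bound. For the upper bound we show that $\|G^{-1}\|\le\kappa$, a known form of the Kantorovich inequality [Fujii et al., 1997]. Scale $B$ so that $A=BB^*$ has spectrum in $[D^{-1/2},D^{1/2}]$. Then $A+A^{-1}\preceq2\kappa I$. For $y=Bg$ and $u=\Lambda^{-1}y$ we have $|u|^2\le y^*u$, so

$$|G^{-1}g|^2=u^*A^{-1}u\le2\kappa\,y^*u-u^*Au\le\kappa^2y^*A^{-1}y=\kappa^2|g|^2 .$$

*Part (a), upper bound.* Let $b_1\ge\dots\ge b_d$ be the singular values of $B$. The product of the leading $d-k$ singular values is submultiplicative, and $\|\Lambda^{-1}\|\le1$. Applying this to $G^{-1}=B^{-1}\Lambda^{-1}B$ gives

$$\prod_{j>k}\mathrm{sv}_j(G)^{-1}\le\frac{b_1\cdots b_{d-k}}{b_{k+1}\cdots b_d}=\frac{b_1\cdots b_k}{b_{d-k+1}\cdots b_d}\le D^{k/2}.$$

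If $\varepsilon\,\mathrm{sv}_j(G)\le\sigma_j$ for all $j$, it follows that $\varepsilon^{d-k}\le D^{k/2}\sigma_{k+1}\cdots\sigma_d$.

*Part (a), lower bound.* Let $\varepsilon=\Delta_{2m}(D)$ and $t=\varepsilon/\sigma_d$. If $t\le10$, part (b) suffices. Assume that $t>10$. Put

$$c_j=\min\{\sigma_j/\varepsilon,\sqrt D\},\qquad \ell=\#\{j:\sigma_j\ge\varepsilon\}<d .$$

Taking $k=\#\{j:\sigma_j\ge\sqrt D\varepsilon\}$ in the definition of $\Delta_{2m}$ gives $c_1\cdots c_{2d-1}\ge1$.

For $j\le\ell$, let $q_j=\lfloor\log_tc_j\rfloor\ge0$, so that $c_j<t^{q_j+1}$. The remaining factors are at most 1, and the $d$ factors with $d\le j\le2d-1$ are at most $1/t$. Hence $\sum_{j\le\ell}(q_j+1)\ge d$. Since $\ell<d$, we can decrease the $q_j$, keeping them nonnegative, until this sum equals $d$.

Let $G$ be the direct sum of the blocks from Lemma 11(i) with parameters $t$ and $q_j$. It lies in $\mathcal G_d(D)$ because $t^{q_j}\le c_j\le\sqrt D$. The largest singular value of block $j$ is at most $10\sigma_j/\varepsilon$. The other $d-\ell$ singular values are at most $10/t=10\sigma_d/\varepsilon$. Thus $\Gamma_m(D)\ge\varepsilon/10$. ∎

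**Proof of Corollary 6.** For the upper bound, take $k=0$ and $k=\ell$ in $\Delta_m(D)$. If $t\le10$, the lower bound follows from Theorem 4(b). Otherwise take $\ell$ copies of the block in Lemma 11(i), and use $t^{2q}\le D$ and $t^q\le\alpha/(t\beta)$. ∎

**Proof of Corollary 5.** Put $a=r/s$. By homogeneity of (3), we may assume that $\sigma_j=j^{-a}$. Then $m_1(\varepsilon)\sim\varepsilon^{-1/a}$.

(a) Theorem 4(b), (c) and the bound $d!\ge(d/e)^d$ give $\Gamma_m(D)\le\min\{\kappa,e^a\}(m+1)^{-a}$.

(b) By (a), it suffices to prove $\Gamma_m(D)\ge\varepsilon:=\kappa(d+1)^{-a}$, where $d=m+1$. For $j\le d/2$, put $x=j/(d+1)$ and $y=1-x$. Then

$$u:=\varepsilon/\sigma_j=\kappa x^a\le1,\qquad \varepsilon/\sigma_{d+1-j}=\kappa y^a .$$

Since $a\ge1$ and $2x\le1$, convexity gives $(2x)^a-x^a\le1-y^a$. Together with $\kappa^2\le2^a$, this yields

$$y^a(1+\kappa^2x^a)\le y^a+(2x)^a\le1+x^a .$$

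This says that $\kappa y^a\le(\kappa+u)/(1+\kappa u)$. So the block of Lemma 11(ii) has singular values at most $\sigma_j/\varepsilon$ and $\sigma_{d+1-j}/\varepsilon$. If $d$ is odd, the middle index has $\varepsilon/\sigma_j=\kappa2^{-a}\le1$, and we use the block $(1)$. The direct sum of these blocks proves the claim.

(c) Fix an integer $b\ge1$ and $\tau\in(0,1)$. By Lemma 11(iii), for all large $D$ there is $G\in\mathcal G_b(D)$ with $\mathrm{sv}_j(G)\le\big((b!)^{1/b}/(\tau j)\big)^a$. The $i$-th singular value of the direct sum of $p$ copies of $G$ is $\mathrm{sv}_{\lceil i/p\rceil}(G)$. Hence, for every $p$,

$$\Gamma_{bp-1}(D)\ge\Big(\frac{\tau}{p\,(b!)^{1/b}}\Big)^a .$$

As $\Gamma_m(D)$ is nonincreasing in $m$, we get $\liminf_{\varepsilon\to0}m_D(\varepsilon)/m_1(\varepsilon)\ge\tau b/(b!)^{1/b}$. Let $\tau\to1$ and $b\to\infty$, and combine with (a). ∎

### 7.3 Appendix: fixed features (Theorem 7)

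**Upper bound.** The zero model has bias $\sigma_1$. Now let $V$ be spanned by the leading $m$ eigenfunctions. Let $P_Vf$ and $f'$ be the orthogonal and the $\psi$-weighted projections of $f\in\mathcal F$ onto $V$. The minimizing property of $f'$ gives

$$\|f-f'\|_{te}\le\sqrt D\,\|f-P_Vf\|_{te}\le\sqrt D\,\sigma_{m+1}.$$

If $\operatorname{ran}\Phi=V$, then $f_{t\Phi}\to f'$ uniformly on $\mathcal F$ as $t\to\infty$.

**Lower bound.** For $D<3$, use $\Gamma^{\rm fix}_m(D)\ge\Gamma_m(1)=\sigma_{m+1}$. Let $D\ge3$, and put $\tau=D^{-1/2}$ and $p=\mu_1(1-\tau^2)/\sum_j\mu_j$.

Take $X=\{o\}\cup\{-1,1\}^{\mathbb N}$. The test marginal gives mass $p$ to the point $o$ and spreads the rest uniformly over the sign sequences $\xi$. Define

$$\phi_1(o)=\sqrt{\frac{1-\tau^2}p},\quad\phi_1(\xi)=\frac{\tau\xi_1}{\sqrt{1-p}},\qquad\phi_j(o)=0,\quad\phi_j(\xi)=\frac{\xi_j}{\sqrt{1-p}}\quad(j\ge2).$$

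These functions are orthonormal. The kernel $K=\sum_j\mu_j\phi_j\otimes\phi_j$ has the prescribed eigenvalues and satisfies $K(x,x)=\sum_j\mu_j\le1$.

Given $V\subset\mathcal H$ with $\dim V\le m$, choose a unit vector $h=\sum_{j=2}^{m+2}h_j\phi_j$ orthogonal to $V$ in $L^2(\rho_X^{te})$. Set $h_j=0$ for $j>m+2$. Consider the imaginary part of a Riesz product,

$$g(\xi)=\operatorname{Im}\prod_{j=2}^{m+2}(1+\mathrm i\,h_j\xi_j).$$

It does not depend on $\xi_1$. It satisfies $|g|\le\sqrt e<2$, and $\mathbb E[g\xi_j]=h_j$ for $j\ge2$.

Set $\psi(o)=3/(2D)$ and $\psi(\xi)=1+\xi_1g(\xi)/4\in[1/2,3/2]$. Let $\rho_X^{tr}$ be proportional to $\psi\rho_X^{te}$, and let $v$ be the constant for which $v/w=\psi$. Then $D(v)\le D$. For $i,j\ge2$,

$$\langle\Psi\phi_1,\phi_1\rangle=\omega:=\frac{3(1-\tau^2)}{2D}+\tau^2\le\frac5{2D},\qquad\langle\Psi\phi_1,\phi_j\rangle=\frac{\tau h_j}4,\qquad\langle\Psi\phi_i,\phi_j\rangle=\mathbf 1_{i=j}.$$

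Every $u\in V$ lies in the closed span of the $\phi_j$ and is orthogonal to $h$. Therefore

$$\langle\Psi\phi_1,u\rangle=\omega\langle\phi_1,u\rangle,\qquad\langle\Psi h,u\rangle=\tfrac\tau4\langle\phi_1,u\rangle .$$

Let $\operatorname{ran}\Phi\subset V$. The fit $f_\Phi$ is linear in $\Phi^*\Psi f$, so $h_\Phi=t\,(\phi_1)_\Phi$ with $t=\tau/(4\omega)\ge\sqrt D/10$. Write $b=\|(\phi_1)_\Phi\|_{te}$. Both $\sigma_1\phi_1$ and $\sigma_{m+2}h$ belong to $\mathcal F$, and $h$ is orthogonal to $h_\Phi$. Hence

$$\operatorname{Bias}(\Phi)\ge\max\{\sigma_1(1-b),\ \sigma_{m+2}\,tb\}\ge\tfrac12\min\{\sigma_1,\ t\sigma_{m+2}\}.\qquad∎$$

### 7.4 Appendix: the finite-sample bound (Theorem 8)

Let $T_{\mathbf x}=\frac1n\sum_iv(x_i)K_{x_i}\otimes K_{x_i}$ and $A=T_{\mathbf x}+\lambda$. By Assumption 1, $f_\rho$ agrees almost everywhere with an element $f=T^{r-1/2}h$ of $\mathcal H$, where $\|h\|_{\mathcal H}\le R$. Recall that $\|u\|_{te}=\|T^{1/2}u\|_{\mathcal H}$ for $u\in\mathcal H$.

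**Concentration.** We use the following form of Bernstein's inequality [Pinelis and Sakhanenko, 1986]. Let $\xi_i$ be i.i.d. centered variables in a separable Hilbert space, with $\|\xi_i\|\le b$ and $\mathbb E\|\xi_i\|^2\le\nu$. Then, with probability at least $1-\delta$,

$$\Big\|\frac1n\sum_i\xi_i\Big\|\le\frac{2b\log(2/\delta)}n+\sqrt{\frac{2\nu\log(2/\delta)}n}.$$

Apply it in Hilbert–Schmidt norm to the centered versions of $w(x_i)z_i\otimes z_i$, where $z_i=(T+\lambda)^{-1/2}K_{x_i}$. We may take $b=2W/\lambda$ and $\nu=W\mathcal N(\lambda)/\lambda$. Since

$$\frac{E_s^2W\log(2/\delta)}{n\lambda^{1+s}}=\frac{\lambda^{2r-1}}{32}\le\frac1{32},$$

the right side of Bernstein's inequality is at most $1/8+1/4$. Because $v\ge w$, with probability at least $1-\delta$ we have

$$A\succeq\tfrac12(T+\lambda). \tag{7}$$

Fix inputs for which (7) holds.

**The features.** From $\mathcal N(\mu_j)\ge j/2$ we get $\mu_j\le(2E_s^2/j)^{1/s}$. As $2e<6$,

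$$(\mu_1\cdots\mu_{m+1})^{1/(m+1)}\le\Big(\frac{2eE_s^2}{m+1}\Big)^{1/s}<\lambda .$$

Apply Proposition 10 on $\mathcal H$ with $D=\infty$, $\mathcal X=T^{r-1/2}A^{1/2}$, $\mathcal Y=A^{-1/2}T^{1/2}$, and $\mu_j^r$ in place of $\sigma_j$. Using (4) and taking adjoints, we obtain $\Theta\succeq0$ of rank at most $m$ with

$$\|T^{1/2}A^{-1/2}(I+\Theta)^{-1}A^{1/2}T^{r-1/2}\|\le\lambda^r. \tag{8}$$

Factor $A^{-1/2}\Theta A^{-1/2}=\Phi_0\Phi_0^*$ with $\Phi_0:\mathbb R^m\to\mathcal H$, where adjoints are now taken in $\mathcal H$. Set $\Phi=\Phi_0(I+\lambda\Phi_0^*\Phi_0)^{-1/2}$. Then

$$J:=\Phi(\Phi^*T_{\mathbf x}\Phi+I)^{-1}\Phi^*=\Phi_0(\Phi_0^*A\Phi_0+I)^{-1}\Phi_0^*=A^{-1/2}\Theta(I+\Theta)^{-1}A^{-1/2}.$$

The estimator (1) is $J(T_{\mathbf x}f+\zeta)$, where $\zeta=\frac1n\sum_iv(x_i)(y_i-f(x_i))K_{x_i}$. This gives the decomposition

$$f_{\mathbf z,\Phi}-f=-A^{-1/2}(I+\Theta)^{-1}A^{1/2}f\ -\ \lambda Jf\ +\ J\zeta .$$

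**First term.** By (8), its test norm is at most $R\lambda^r$.

**Second term.** By (7) and $1/2\le r\le1$,

$$\lambda\|Jf\|_{te}\le\lambda R\,\|T^{1/2}A^{-1/2}\|\,\|A^{-1/2}T^{r-1/2}\|\le2R\lambda^r .$$

**Third term.** Given $\mathbf x$, the summands of $\zeta$ are independent and centered. Since $v\le W$, we have $\mathbb E[\zeta\otimes\zeta\,|\,\mathbf x]\preceq M^2WA/n$. Also $JAJ\preceq A^{-1}$. Using (7) and the choice of $\lambda$,

$$\mathbb E\big[\|J\zeta\|_{te}^2\,\big|\,\mathbf x\big]\le\frac{M^2W}n\operatorname{Tr}(TA^{-1})\le\frac{2M^2W\mathcal N(\lambda)}n\le M^2\lambda^{2r}.$$

The triangle inequality gives the bound $(3R+M)\lambda^r$. ∎
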